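# Finite-Horizon Multi-Agent Persistent Monitoring of Stationary Targets on a Line Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control problem in which agents move on a line segment for a finite time so as to minimize the average uncertainty of finitely many stationary targets. When the targets are isolated, this problem is known to reduce to a finite-dimensional one. We show that when an agent may sense several targets at once, it is undecidable whether the optimal cost is at most a given rational number, even if the numbers of agents and targets are bounded by absolute constants. We also construct instances in which optimal trajectories exist but none is computable. Both results hold in two settings: identical agents with distinct initial positions and real algebraic data, and rational data with agents that may differ in sensing range and share initial positions. The optimal cost can nevertheless be approximated to any accuracy. The proofs force an optimal team to carry out infinitely many steps of a counter machine within the mission time.

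## I. Introduction

In a *persistent monitoring* task, mobile agents share the work of observing targets whose uncertainty grows while they are unattended. Cassandras, Lin and Ding [2] posed this task as an optimal control problem, and Zhou, Yu, Andersson and Cassandras [1] formulated it for a finite set of targets on a line. The approach in [1] has two stages. The control problem is first replaced by an optimization over finitely many switching points and dwelling times. These parameters are then tuned through Infinitesimal Perturbation Analysis (IPA). Since IPA is a local method, an exhaustive search over visiting sequences is proposed as a costly way to reach a global optimum.

The first stage is well understood for *isolated* targets, no two of which can be sensed by an agent at the same time. If the targets are at least $2\max_j r_j+\Delta$ apart, where the $r_j$ are the sensing ranges and $\Delta>0$, then $N$ agents have an optimal control over a horizon $T$ described by $5N\lceil T/\Delta\rceil$ parameters [3]. A similar result for Kalman–Bucy uncertainty appears in [4]. The Hamiltonian analysis of [1] is meant to cover arbitrary target positions. However, it determines the control on a singular arc only when the sensed target is isolated, and it does not bound the number of switches. This leaves a basic question: can the problem be solved exactly by any method, however slow?

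We show that it cannot. Comparing the optimal cost with a rational number is as hard as deciding whether a program runs forever (Theorem 1). There are also instances in which no optimal trajectory is computable on any initial time interval (Theorem 2). In particular, the parameterization of [1] does not always contain an optimum, and no effectively constructed semialgebraic parameterization can replace it. These results hold for identical agents with real algebraic data. They also hold for rational data if the agents may have different ranges and common initial positions.

Published hardness results for related monitoring problems include NP-hardness inherited from the traveling salesman problem [5] and PSPACE-completeness of routing with revisit deadlines on graphs [6]. Undecidability in control is surveyed in [7]. Closest to our work are the results of Asarin and Maler [8] and Brihaye et al. [9], who fit unbounded computations of hybrid systems into bounded time by shrinking the successive steps. We borrow that idea, as well as the encoding of counters by powers of two [10]. Infinite switching in optimal control goes back to Fuller (see [11]), and computable differential equations without computable solutions to [12]. Building constraints from geometric parts is familiar from linkages [13], and replacing constraints by Taylor expansions on very small domains is used in [14].

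The difficulty here is that the monitoring model has no discrete modes to program. Agents are free integrators, targets do not move, and all rates are constant, so both the computation and the clock that drives it must be enforced by the cost.

Section II states the problem. Section III shows that simple constraints on Lipschitz functions can simulate a counter machine in finite time, even under second-order errors. Section IV imposes such constraints by placing agents and targets, and Section V derives the main theorems.

## II. Persistent Monitoring Problem Formulation

We use the model of [1]. Agent $j=1,\ldots,N$ has a sensing range $r_j>0$ and a position $s_j(t)\in[0,L]$ satisfying

$$\dot s_j(t)=u_j(t),\qquad |u_j(t)|\le1,\qquad s_j(0)=\sigma_j .\tag{1}$$

One may also forbid crossing:

$$s_j(t)\le s_{j+1}(t).\tag{2}$$

All our results hold both with and without (2). Detection probabilities decay linearly with distance and are independent, so the probability that a point $x$ is missed by every agent is

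$$Q_x(t)=\prod_{j=1}^N\min\Big\{1,\frac{|x-s_j(t)|}{r_j}\Big\}.\tag{3}$$

There are $M>N$ targets at distinct points $x_i\in(0,L)$, with rates $B_i>A_i>0$ and initial uncertainties $R_i(0)\ge0$. The uncertainty $R_i$ changes at rate $A_i-B_i(1-Q_{x_i})$, except that it is not allowed to fall below zero. Writing $z^+=\max\{z,0\}$ and $\bar Q_i=1-A_i/B_i$, this means

$$R_i(t)=Z_i(t)+\max_{\tau\le t}\,(-Z_i(\tau))^+,\qquad Z_i(t)=R_i(0)+B_i\int_0^t(Q_{x_i}-\bar Q_i)\,d\tau .\tag{4}$$

We will specify a target through $B_i$, $R_i(0)$ and $\bar Q_i\in(0,1)$. Problem **P1** is

$$J^*=\min_{\mathbf u}J,\qquad J=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt.\tag{5}$$

We consider two classes of finitely described instances.

- *Class I.* All ranges equal $1$, the initial positions are distinct, and the data are real algebraic numbers, each given by an integer polynomial and an isolating interval.
- *Class Q.* All data are rational. Ranges may differ and, as in the two-agent example of [1], initial positions may coincide.

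A trajectory is *computable* if an algorithm approximates $\mathbf s(t)$ to any requested accuracy at any rational $t$. We first record what can be computed.

**Proposition 1**: For real algebraic data, the minimum in (5) is attained, and $J^*$ can be computed to any prescribed accuracy.

**Proof**. By (3) and (4), $J$ is Lipschitz in $\mathbf s$ for the uniform norm, with constant $2T\sum_iB_i\sum_jr_j^{-1}$. The admissible trajectories form a compact set by the Arzelà–Ascoli theorem, so the minimum is attained. Linear interpolation at the times $0,T/k,\ldots,T$ preserves admissibility and moves a trajectory by at most $T/k$. It therefore suffices to minimize a computable function with a known Lipschitz constant over an explicit compact polytope. This can be done to any accuracy by searching a finite net. $\blacksquare$

## III. Computation in Finite Time

In this section we leave **P1** aside and study constraints that are easier to program. A *piecewise linear expression* is built from $t,y_1,\ldots,y_m$ by rational linear combinations and the operation $z\mapsto z^+$. Such expressions are Lipschitz and positively homogeneous, and they include maxima, minima and absolute values.

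A *constraint system* $\Sigma$ is a list $\Phi,\Psi,G_1,\ldots,G_d$ of such expressions. For $C\ge0$, a *$C$-solution* on $[0,T]$ is a function $y$ with $1$-Lipschitz components and $y(0)=0$ such that, for all $t\in[0,T]$,

$$\Phi(t,y(t))\le Ct^2,\qquad \Psi(t,y(t))\le T+CT^2,\qquad \int_0^tG_k(\tau,y(\tau))\,d\tau\ge-Ct^3 .\tag{6}$$

A $0$-solution is called *exact*. Constants in $O(\cdot)$ may depend on $\Sigma$ and $C$, but not on $t$, $T$, a step index, or the solution. In this section these constants, and the thresholds meant by "small $T$", come from explicit estimates and can be computed.

We begin with a clock. For a scalar variable $a$, let $U(t)=\int_0^ta^+$, $V(t)=\int_0^t(-a)^+$ and $S=U+V$. The inequalities

$$\frac{t^2}{10}-Ct^3\le S\le\frac{t^2}6+Ct^3,\qquad U\le9V+Ct^3,\qquad V\le9U+Ct^3\tag{7}$$

are four integral constraints of the form in (6). They force $a$ to oscillate at nearly full speed on every time scale.

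**Lemma 1**: $(i)$ Let $t_n=3^{-n}T$. The function with $a(t_n)=(-1)^nt_n/2$, linear in between, is $1$-Lipschitz and satisfies (7) with $C=0$.

$(ii)$ Let $T$ be small, and let $a$ be $1$-Lipschitz with $a(0)=0$ and satisfy (7). Then there are times $t_0>t_1>\cdots$ with $T/25\le t_0\le T$ and

$$t_{n+1}=t_n/3+O(t_n^2),\qquad a(t_n)=(-1)^nt_n/2+O(t_n^{3/2}).\tag{8}$$

**Proof**. $(i)$ Continue the pattern beyond $T$. Between consecutive zeros $z$ and $3z$, the graph of $|a|$ is a tent with slopes $\pm1$ and area $z^2$. Summing these areas gives $S(z)=z^2/8$. On the rising half of the tent, $S-t^2/10=\frac25(t-5z/4)^2$. On the falling half, $t^2/6-S=\frac23(t-9z/4)^2$. Each difference is concave on the other half and nonnegative at the ends of that half, so both are nonnegative everywhere. During a positive tent, $V$ is constant and $U$ rises from $V/9$ to $9V$. Negative tents are symmetric.

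$(ii)$ If $z\in(0,4T/5]$ is a zero of $a$, then $|a(t)|\le|t-z|$. Hence $S(5z/4)-z^2/32\le S(z)\le S(3z/4)+z^2/32$, and (7) gives

$$S(z)=z^2/8+O(z^3).\tag{9}$$

Next, let $\Delta$ be the smaller of the increments of $U$ and $V$ over $[t,t']$, say that of $V$. From (7), $S(t')\le10V(t')+Ct'^3$ and $10V(t)\le9S(t)+Ct^3$. Therefore,

$$S(t')\le9S(t)+10\Delta+2Ct'^3.\tag{10}$$

For $t'=4t$ and $\Delta=0$ this would give $1.6\,t^2\le1.5\,t^2+O(t^3)$. Thus every interval $[t,4t]\subset(0,T]$ contains a zero.

If $0<z'\le z\le4T/5$ are zeros, then $S(z)-S(z')\le(z-z')^2/4$. Combined with (9), this yields

$$(z-z')(3z'-z)\le O(z^3).\tag{11}$$

Given $z$, let $z'$ be the largest zero not exceeding $z/2$, and $z''$ the smallest zero not below $z/2$. By (11), $z'\le z/3+O(z^2)$ and $z''=z-O(z^2)$. Since $a$ has constant sign on $(z',z'')$, (9) and (10) give $z''^2\le9z'^2+O(z^3)$. We conclude that $z'=z/3+O(z^2)$.

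Start from a zero $z_0\in[T/5,4T/5]$, put $z_{n+1}=z_n'$, and let $t_n$ be the midpoint of $[z_{n+1},z_n]$. On this interval the function $\min\{t-z_{n+1},z_n-t\}-|a(t)|$ is nonnegative and $2$-Lipschitz, and it vanishes at both ends. Its integral is $O(z_n^3)$ by (9), so its maximum is $O(z_n^{3/2})$. This proves (8) up to signs.

If $a(t_n)$ and $a(t_{n+1})$ had the same sign, then within $[z_{n+2},z_n]$ the opposite sign could occur only on a set of length $O(z_n^2)$. Then (10) would give $S(z_n)\le9S(z_{n+2})+O(z_n^3)$, contradicting (9). Hence the signs alternate. Discarding the first time if necessary, we have $a(t_0)>0$ and $t_0\ge2T/45-O(T^2)\ge T/25$. $\blacksquare$

We now attach a machine to the clock. A *counter machine* has states $1,\ldots,\nu$ with $\nu\ge2$, nonnegative integer counters $\gamma_1,\ldots,\gamma_p$, and finitely many instructions. An instruction leads from a state $q$ to a state $q'$. It either increments a counter, decrements a counter (allowed only if that counter is positive), or tests a counter (allowed only if that counter is zero). Several instructions may be allowed at once. A *run* on input $\iota$ starts in state $1$ with counters $(\iota,0,\ldots,0)$.

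In the simulation, the machine performs one step per oscillation as $t$ *decreases* toward zero. The errors permitted by (6) then shrink faster than the encoded counters can.

**Proposition 2**: From a counter machine and an input $\iota$ one can compute a constraint system with the following properties.

$(i)$ If there is an infinite run, the system has an exact solution for every $T$.

$(ii)$ If $T$ is small, depending on $C$ and the system, then every $C$-solution determines an infinite run. For any $t\in(0,T]$, the state sequence of this run is computable from the restriction of the solution to $[0,t]$, and one variable changes sign infinitely often in $[0,t]$.

$(iii)$ For a fixed machine, the number of symbols in the system and the magnitudes of its coefficients are bounded independently of $\iota$.

**Proof**. Add states $-\nu,\ldots,0$. From each new state $q$ there is a single *load* instruction, which leads to $q+1$ and sets the counters to $\gamma^{\rm in}=(\iota,0,\ldots,0)$. Encode a configuration by

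$$\chi=(\chi_0,\ldots,\chi_p)=(q/\nu,2^{-\gamma_1},\ldots,2^{-\gamma_p})\in[-1,1]^{p+1}.$$

An instruction is described by $\chi_0=q/\nu$ and $\chi_0'=q'/\nu$, together with:

- $\chi_k'=\chi_k/2$ for an increment of counter $k$;
- $\chi_k\le1/2$ and $\chi_k'=2\chi_k$ for a decrement;
- $\chi_k\ge1$ and $\chi_k'=\chi_k$ for a test;
- $\chi_k'=2^{-\gamma_k^{\rm in}}$ for all $k\ge1$ for a load.

Counters not mentioned satisfy $\chi_k'=\chi_k$. Write each equation as two inequalities and multiply the constant terms by $t$. Take the maximum over the inequalities of each instruction, and then the minimum over instructions. This gives a piecewise linear expression $\Theta(t,\chi,\chi')$ such that $\Theta(1,\chi,\chi')\le\varepsilon$ exactly when the conditions of some instruction hold within $\varepsilon$. It is $3$-Lipschitz for the maximum norm.

The variables of the system are $a$ and four vectors $X^1,X^2,Y^1,Y^2\in\mathbb R^{p+1}$. Put $X=\frac52(X^1-X^2)$ and $Y=\frac52(Y^1-Y^2)$. The integral constraints are (7), and $\Psi=100\nu Y_0$. The expression $\Phi$ is the largest violation among

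$$X_k^1+X_k^2=t+a,\qquad Y_k^1+Y_k^2=t-a,\qquad k=0,\ldots,p,\tag{12}$$

$$\Theta(t,Y,X)\le100\,(t/2-a),\qquad\|X-9Y\|_\infty\le100\,(t/2+a).\tag{13}$$

The input appears only in the coefficient $2^{-\iota}$, which proves $(iii)$.

To prove $(i)$, let $\chi^0,\chi^1,\ldots$ encode an infinite run preceded by the states $-\nu,\ldots,0$. Take $a$ and $t_n$ from Lemma 1$(i)$, set

$$Y(t_{2n})=t_{2n}\chi^n,\qquad X(t_{2n})=X(t_{2n+1})=t_{2n}\chi^{n+1},\qquad Y(t_{2n+1})=Y(t_{2n+2}),$$

and interpolate linearly. All slopes of $X$ and $Y$ are at most $5$ in magnitude. Define $X^{1,2}=(t+a)/2\pm X/5$ and $Y^{1,2}=(t-a)/2\pm Y/5$ componentwise. When $\dot a=1$, both $X$ and $t-a$ are constant. When $\dot a=-1$, both $Y$ and $t+a$ are constant. Hence all variables are $1$-Lipschitz, and (12) holds.

The left sides in (13) are $50$-Lipschitz in $t$. They are nonpositive at the times $t_{2n}$ and $t_{2n+1}$ respectively, while the right sides are at least $50$ times the distance to those times. Thus (13) holds. Finally, $Y_0\le t_{2\nu+2}=9^{-\nu-1}T\le T/(100\nu)$ throughout.

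To prove $(ii)$, take the times of Lemma 1$(ii)$ and put $\tau_n=t_{2n}$ and $\chi^n=Y(\tau_n)/\tau_n$. Note that $\|\chi^n\|_\infty\le5$. By (8) and (12), the increment of $X_k^1+X_k^2$ over $[t_{2n+1},t_{2n}]$ is twice the length of this interval, up to $O(\tau_n^{3/2})$. Neither summand can increase by more than that length, so $X$ changes by only $O(\tau_n^{3/2})$. The same holds for $Y$ over $[t_{2n+2},t_{2n+1}]$. Using the second inequality of (13) at $t_{2n+1}$, we get

$$X(\tau_n)=9Y(\tau_{n+1})+O(\tau_n^{3/2})=\tau_n\chi^{n+1}+O(\tau_n^{3/2}).$$

Since $\tau_n\le8^{-n}T$, the first inequality of (13) at $\tau_n$ now gives

$$\Theta(1,\chi^n,\chi^{n+1})\le\varepsilon_n,\qquad\varepsilon_n=K\sqrt T\,8^{-n/2},$$

for a constant $K$. Because $\sqrt8>2$, for small $T$ we have $\sum_n2^{\iota+n}\varepsilon_n\le1/(10\nu)$.

For each $n$, select an instruction whose conditions hold within $\varepsilon_n$. State codes are $1/\nu$ apart, so each selected instruction starts in the state where the previous one ends. The constraint on $\Psi$ and the bound $\tau_0\ge T/25$ give $\chi_0^0\le1/(2\nu)$, so the first instruction is a load.

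For $n\ge1$, let $\gamma^n$ be the counters produced by the first $n$ instructions, and note that $\gamma_k^{n+1}\le\iota+n$. A load at step $n$ puts $2^{\gamma_k}\chi_k$ within $2^\iota\varepsilon_n$ of $1$. Any other instruction changes this quantity by at most $2^{\iota+n}\varepsilon_n$. Therefore $|2^{\gamma_k^n}\chi_k^n-1|\le1/10$ for all $n\ge1$. It follows that $\chi_k^n\ge0.9$ when $\gamma_k^n=0$, and $\chi_k^n\le0.55$ when $\gamma_k^n\ge1$. By induction, every selected decrement and test is allowed, and we have an infinite run.

It remains to read off the states. By (8), $\tau_n=9^{-n}\tau_0(1+O(T))$ uniformly in $n$. Moreover, $Y_0(t)/t$ is $10$-Lipschitz as a function of $\log t$. Fix a rational $\hat\tau\in[(1-T)\tau_0,\tau_0]$. For small $T$, the $n$-th state is the integer nearest to $\nu Y_0(t)/t$ at $t=9^{-n}\hat\tau$, and lies within $1/4$ of this value. Any initial interval thus determines all but finitely many states, and those can be built into the algorithm. The sign changes of $a$ follow from (8). $\blacksquare$

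## IV. Realization by Agents and Targets

We now return to **P1**. Let $v_j=s_j-\sigma_j$ be the *displacement* of agent $j$, so that $|v_j(t)|\le t$. We say that a class *realizes* constraint systems if the following holds. From any $\Sigma$ one can compute constants $C$ and $T_0>0$ and, for each rational $T\in(0,T_0]$, an instance in the class and a rational number $c$, such that:

- **(R1)** If $\Sigma$ has an exact solution on $[0,T]$, then some trajectory satisfying (2) has $J=c$.
- **(R2)** Every trajectory, whether or not it satisfies (2), has $J\ge c$. If $J=c$, the displacements of certain designated agents form a $C$-solution of $\Sigma$.

It is convenient to simplify $\Sigma$ first. We write $y_0=t$ and include it in $y$.

**Lemma 2**: It suffices to realize systems consisting of *rows* and integral constraints

$$\ell_\rho(y)-e_\rho(y)^+\le\beta_\rho T,\qquad\int_0^tg_k(y)\,d\tau\ge0,\tag{14}$$

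with tolerances as in (6). Here $\ell_\rho,e_\rho,g_k$ are rational linear forms, and the absolute values of the coefficients of each $e_\rho$ sum to at most $1$. One row has $\beta_\rho=1$ and $e_\rho=0$, and all others have $\beta_\rho=0$.

**Proof**. Take an innermost subexpression $e^+$, and extract a positive factor so that $e$ satisfies the coefficient bound. Replace $e^+$ by a new variable $z$, and add the rows $-z\le0$, $e-z\le0$ and $z-e^+\le0$. An exact solution extends by $z=e^+$, which is $1$-Lipschitz. Conversely, in a $C$-solution the new rows give $|z-e^+|\le Ct^2$, so the original constraints hold with a larger computable constant. Repeat until all the original expressions are linear. $\blacksquare$

Rows with $e_\rho=0$ are called *linear*.

We describe layouts on $\mathbb R$, to be translated into the interior of a long enough segment. Positions and ranges will not depend on $T$, and constants in $O(\cdot)$ may now depend on them. We take $T$ so small that no agent can reach a target, an end of the segment, or an agent with a different initial position. We also ensure that no target can enter or leave a sensing range unless it starts exactly on its edge. By (3),

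$$F_x:=\log\frac{Q_x(t)}{Q_x(0)}=\sum_j\log(1+h_{xj}),\qquad h_{xj}=\begin{cases}v_j/(\sigma_j-x)&\text{if }|x-\sigma_j|<r_j,\\ \min\{0,\,v_j/(\sigma_j-x)\}&\text{if }|x-\sigma_j|=r_j,\\ 0&\text{otherwise.}\end{cases}\tag{15}$$

Put $\hat F_x=\sum_jh_{xj}$. For small $T$ we have $|h_{xj}|\le1/2$, so that

$$\hat F_x-\sum_jh_{xj}^2\ \le\ F_x\ \le\ \hat F_x-\frac14\sum_jh_{xj}^2 .\tag{16}$$

Both of our layouts contain the following parts.

- A *driver* is an agent of range $1$. To its right is a target, the *beacon*, which lies strictly within its range and outside all other ranges.
- A *core* is a set of agents with distinct initial positions in an open interval $I$. Points of $I$ lie strictly within the ranges of all core agents and outside all other ranges.
- The remaining targets are *guards*, *tanks* and *pins*, with $0<Q_x(0)<1$. Tanks and pins lie in $I$. Each guard has an *allowance* $\alpha_x$, which is a fixed nonnegative rational multiple of $T$.

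The next lemma makes guards impose inequalities, tanks impose integral inequalities, and pins impose equations.

**Lemma 3**: For such a layout and small $T$, one can add targets, choose all rates and initial uncertainties, and find a rational $c$ so that $M>N$ and $J\ge c$ on every trajectory. Equality holds if and only if, for all $t$, the driver has displacement $t$ and

$$F_x\le-\log(1-\alpha_x)\ \text{ at guards},\qquad\int_0^t(e^{F_x}-1)\,d\tau\ge0\ \text{ at tanks},\qquad F_x=0\ \text{ at pins}.\tag{17}$$

The new data are rational if the layout is rational, and algebraic if it is algebraic.

**Proof**. The core agents divide $I$ into gaps. Add *balancing* targets at unused rational points of $I$, at least one in each gap and more than $N$ in all. Let $f(x)=\prod_{j\in\text{core}}(x-s_j(t))$. If a set $\mathcal X$ contains exactly one target from each gap, comparing leading coefficients in the Lagrange interpolation formula gives

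$$\sum_{x\in\mathcal X}\frac{f(x)}{\prod_{x'\in\mathcal X\setminus\{x\}}(x-x')}=1 .$$

The points of $\mathcal X$ interlace the agents, so every summand is positive. Each summand is thus a fixed positive multiple of $Q_x(t)$. Adding such identities over sets that cover all targets in $I$, we obtain weights $b_x>0$ for which $\sum_{x\in I}b_xQ_x(t)$ is constant on every trajectory.

For a guard, set $B=1$, $R(0)=0$ and $\bar Q=Q_x(0)/(1-\alpha_x)$. For every other target, set $\bar Q=Q_x(0)$. A tank has $B=b_x$ and $R(0)=0$. A pin has $B=2b_x$ and $R(0)=0$. A balancing target has $B=b_x$ and an integer $R(0)\ge b_x$. The beacon has $B=R(0)=1$.

For $T\le1$, the beacon and the balancing targets satisfy $R=Z$ in (4). Denoting the driver's displacement by $v_0$, we find

$$\sum_iR_i(t)=\sum_iR_i(0)-\int_0^tv_0\,d\tau+\sum_{\text{guards}}R_i+\sum_{\text{tanks}}(R_i-Z_i)+\sum_{\text{pins}}\frac{R_i+(R_i-Z_i)}2 .$$

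Since $v_0\le t$, $R_i\ge0$ and $R_i\ge Z_i$, it follows that $J\ge c:=\sum_iR_i(0)-T^2/6$. By continuity, equality holds exactly when $v_0\equiv t$, $R_i\equiv0$ at guards, $Z_i\ge0$ at tanks, and $Z_i\equiv0$ at pins. These are the stated conditions. $\blacksquare$

Observe that the guard condition follows from $F_x\le\alpha_x$ and implies $F_x\le\alpha_x+\alpha_x^2$. It remains to make each guard sense the left side of a prescribed row. The obstacle is that a target on a line senses every agent whose range covers it. With identical agents, we overcome this by using pins to make auxiliary agents move in just the right way.

**Proposition 3**: Class I realizes constraint systems, with $N$ and $M$ bounded in terms of the number of symbols in $\Sigma$.

**Proof**. *Step 1: Layout.* There are $n$ *free* agents: one for each variable $y_k$, with $y_0$ the driver; one *edge agent* for each nonlinear row; and one *feeder* for each $g_k$. Let $w\in\mathbb R^n$ collect their displacements. Thus $y$ is part of $w$, and $w_\rho$ denotes the displacement of the edge agent of row $\rho$. We add the linear rows

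$$\pm\big(w_\rho+\epsilon e_\rho(y)\big)\le0,\qquad W_k(w)-g_k(y)\le0,\tag{18}$$

where the rational $\epsilon\in(0,1)$ and the linear forms $W_k$ are specified below.

Number all rows, with the linear ones first, and choose rationals $0=\zeta_0<\zeta_1<\cdots<1/4$. Row $\rho$ receives a guard at $\zeta_\rho-1$ with allowance $\epsilon\beta_\rho T$. It also receives $2n$ further agents, its *followers*, at distinct rational points of $(\zeta_{\rho-1},\zeta_\rho)$. Its edge agent, if it has one, starts at $\zeta_\rho$. The other free agents start at distinct rational points of $(1/4,1/2)$, with the driver rightmost.

All agents belong to the core, with $I=(0,1/2)$. The beacon is slightly less than one unit to the right of the driver, and tank $k$ is slightly to the left of feeder $k$. Guard $\rho$ senses only the followers and edge agents of rows $1,\ldots,\rho$.

*Step 2: Followers.* Give follower $j$ a pin at $\sigma_j+\delta_j$. The pin condition in (17) reads

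$$v_j=\delta_j\Big[1-\prod_{i\ne j}\Big(1+\frac{v_i}{\sigma_i-\sigma_j-\delta_j}\Big)^{-1}\Big].\tag{19}$$

By the implicit function theorem, for small $(w,\delta)$ these equations have a unique small solution $v_j=\phi_j(w,\delta)$. It is analytic, and it vanishes when $w=0$ or $\delta=0$. For small $\delta$, each $\phi_j$ is therefore $1$-Lipschitz in $w$ for the maximum norm. If our eventual choice has $\delta_j=0$, then $\phi_j\equiv0$, and we delete that follower and its pin without changing any $F_x$.

Substitute $v_j=\phi_j$, and let $W_k(w)$ be the linear part of $F_x$ at tank $k$. When $\delta=0$, it equals $\sum_lw_l/(\sigma_l-x)$. As the tank approaches its feeder, the feeder's coefficient becomes arbitrarily large while the others stay bounded. We can thus fix rational tank positions with the following property for all small $\delta$: the equations $W_k(w)=g_k(y)$ determine the feeders, which are $\frac12$-Lipschitz whenever the other free agents are $1$-Lipschitz. Next, fix $K'$ such that, for all small $\delta$ and $w$,

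$$|F_x-W_k(w)|\le K'\|w\|_\infty^2\quad\text{at tank }k.\tag{20}$$

*Step 3: Pin positions.* Put $\kappa_{\rho j}=1/(1+\sigma_j-\zeta_\rho)$. The followers contribute

$$H_\rho(w,\delta)=\sum_{j}\log\big(1+\kappa_{\rho j}\phi_j(w,\delta)\big)$$

to $F_x$ at guard $\rho$, where $j$ ranges over the followers with $\sigma_j<\zeta_\rho$. Expanding (19), we obtain the following derivatives in $w$ at $w=0$, each up to an error $O(\|\delta\|^2)$:

$$\partial_lH_\rho=\sum_j\frac{\kappa_{\rho j}\delta_j}{\sigma_l-\sigma_j},\qquad\partial_l^2H_\rho=-2\sum_j\frac{\kappa_{\rho j}\delta_j}{(\sigma_l-\sigma_j)^2},\qquad\partial_l\partial_{l'}H_\rho=\frac{\partial_lH_\rho-\partial_{l'}H_\rho}{\sigma_l-\sigma_{l'}}\quad(l\ne l').\tag{21}$$

The last identity is the partial fraction expansion of $-\sum_j\kappa_{\rho j}\delta_j/[(\sigma_l-\sigma_j)(\sigma_{l'}-\sigma_j)]$.

For a linear row, let $\lambda_\rho(w)$ be its left side. For a nonlinear row, let

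$$\lambda_\rho(w)=\ell_\rho(y)+\sum_{\rho'<\rho}\frac{e_{\rho'}(y)}{1+\zeta_{\rho'}-\zeta_\rho}.$$

Suppose every edge agent satisfies $w_{\rho'}=-\epsilon e_{\rho'}(y)$. Then (15) gives, at guard $\rho$,

$$\epsilon\lambda_\rho(w)+\sum_{\text{edge agents }j}h_{xj}=\epsilon\cdot(\text{left side of row }\rho).\tag{22}$$

Given an integer $K$, we require at $w=0$ that

$$\partial_lH_\rho=\epsilon\,\partial_l\lambda_\rho,\qquad\partial_l^2H_\rho=-K\epsilon,\qquad\text{for all }\rho\text{ and }l=1,\ldots,n.\tag{23}$$

This is a square system in $\delta$, and it holds at $(\delta,\epsilon)=(0,0)$. By (21), its Jacobian in $\delta$ at that point is block triangular. A vector in the kernel of a diagonal block would give a function $z\mapsto\sum_j\kappa_{\rho j}\delta_j/(z-\sigma_j)$, with $2n$ terms, that has a double zero at each of the $n$ points $\sigma_l$. Its numerator has degree below $2n$, so the vector is zero.

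The Jacobian is therefore invertible, and (23) has a nonsingular solution $\delta=O(\epsilon)$ for all small $\epsilon$. Implicit differentiation of (19) shows that both sides of (23) are rational functions of $(\delta,\epsilon)$ over $\mathbb Q$. Hence $\delta$ is algebraic when $\epsilon$ is rational.

By (21) and (23), as $\epsilon\to0$ the mixed derivatives divided by $\epsilon$ tend to limits that do not depend on $K$. Choose $K\ge4K'$ large enough for the diagonal of the Hessian to dominate, and then fix a small $\epsilon$. For all small $w$ we obtain

$$\epsilon\lambda_\rho(w)-O(\|w\|_2^2)\le H_\rho(w,\delta)\le\epsilon\lambda_\rho(w)-\tfrac14K\epsilon\|w\|_2^2 .\tag{24}$$

Since $H_\rho\not\equiv0$, every guard still senses a follower after the deletions of Step 2, so Lemma 3 applies.

*Step 4: Proof of (R1).* Take an exact solution $y$. Set $w_\rho=-\epsilon e_\rho(y)$, determine the feeders from $W_k(w)=g_k(y)+K't^2$, and set $v_j=\phi_j(w,\delta)$ for the followers. For small $T$, all speeds are at most $1$ and no agents cross.

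The pin conditions hold by construction. At tank $k$, (20) gives $e^{F_x}-1\ge F_x\ge g_k(y)$, so the tank conditions hold. The left side of each row is at most $\beta_\rho T+K't^2$, and $\|w\|_2\ge y_0=t$. Using (22), (24) and $\log(1+h)\le h$, we get $F_x\le\epsilon\beta_\rho T$ at guard $\rho$. Hence $J=c$ by Lemma 3.

*Step 5: Proof of (R2).* Suppose $J=c$. Then $y_0=t$, and the pins force $v_j=\phi_j(w,\delta)$. The guards of linear rows sense only followers, so (24) shows that these rows hold within the tolerances of (6). In particular, $w_\rho=-\epsilon e_\rho(y)+O(t^2)$ by (18). Thus (22) holds up to $O(t^2)$, and the nonlinear rows follow. Finally, at tank $k$ we have $e^{F_x}-1=W_k(w)+O(t^2)\le g_k(y)+O(t^2)$. Therefore $\int_0^tg_k\ge-O(t^3)$.

*Step 6: Effectiveness.* Tarski's procedure [15] decides every first-order sentence about polynomial inequalities with real algebraic coefficients. The functions $\phi_j$ are semialgebraic, and so are the derivatives of the logarithms in (20) and (24). Those two estimates follow from bounds on such derivatives. All requirements on the positions and constants above can consequently be checked by this procedure. We have shown that suitable rational or algebraic values exist, so they can be found by search. The bounds on $N$ and $M$ are clear from Step 1. $\blacksquare$

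The pin positions just constructed need not be rational. To obtain rational data, we use a different device. Agents that start at the same point, and whose displacements sum to zero, are invisible to first order wherever all of them are sensed. If their ranges differ slightly, they remain visible near exactly two points, and so act as a wire between these points.

**Proposition 4**: Class Q realizes constraint systems, with $N$ and $M$ bounded in terms of the number of symbols in $\Sigma$ and the magnitudes of its coefficients.

**Proof**. *Step 1: Variables and core.* For each nonlinear row, add a variable $y_k$ and the rows $\pm(y_k-e_\rho)\le0$, and replace $e_\rho^+$ by $y_k^+$. Let the variables now be $y_0,\ldots,y_m$, and put $D=10(m+d+1)$. Variable $y_k$ is the displacement of an agent of range $1$ starting at $D-3k$. The driver is $y_0$, and the beacon is at $D+3/4$.

We describe the core in coordinates with origin at $-D$. Core agent $j=1,\ldots,d$ starts at $-j$, tank $k=1,\ldots,d$ is at $k$, and $I=(-d-1,d+1/2)$. There are no pins. Choose rationals $d+2=\xi_0>\xi_1>\cdots>\xi_d>d+1$, and let the range of core agent $j$ end at a rational point of $(\xi_j,\xi_{j-1})$. The core's contributions to $\hat F$ at $\xi_i$ and at tank $k$ are, respectively,

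$$E_i=-\sum_{j\le i}\frac{v_j}{\xi_i+j},\qquad W_k=-\sum_{j=1}^d\frac{v_j}{k+j}.$$

The $E_i$ form a triangular basis, so $W=\pi E$ for a rational matrix $\pi$. This matrix is invertible because the Cauchy matrix $[1/(k+j)]$ is. If all $\xi_i$ were equal to $d+1$, we would have $\sum_{i\ge j}\pi_{ki}=(d+1+j)/(k+j)$, which is positive and strictly decreasing in $j$. By taking $\xi_1,\ldots,\xi_d$ close to $d+1$, we therefore make every entry of $\pi$ positive.

Choose a rational $\epsilon>0$ such that the core displacements solving $W=\epsilon g(y)$ are $\frac12$-Lipschitz whenever the components of $y$ are $1$-Lipschitz. Add the rows

$$E_i-\epsilon\,(\pi^{-1}g(y))_i\le0,\qquad i=1,\ldots,d.\tag{25}$$

*Step 2: Terms.* Write the left side of every row as a nonempty sum of *terms* of the forms $E_i$, $-y_k^+$ and $\kappa y_k$. Splitting each coefficient into two, we can arrange that all the $\kappa$ are distinct and satisfy $|\kappa|>2$. Each term receives its own guard of allowance zero, called its *tap*. The tap of $E_i$ is at $-D+\xi_i$, that of $-y_k^+$ is at $D-3k+1$, and that of $\kappa y_k$ is at $D-3k-1/\kappa$. By (15), the agents placed so far contribute exactly the term to $\hat F$ at its tap.

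*Step 3: Wires.* Each row receives a guard of allowance $\beta_\rho T$, called its *junction*. Place the junctions at distinct rational points of $(0,1)$, so that the midpoints between taps and the junctions of their rows are all distinct. These midpoints have absolute value between $0.3D$ and $0.6D$. The agents placed so far sense only points with $|x|\ge0.7D$.

Consider a term $\theta_\omega$ with tap $x$, junction $x'$ and midpoint $o_\omega$. Its *wire* consists of $4\mu$ agents starting at $o_\omega$, where $\mu$ is chosen in Step 5. Of these, $2\mu$ *long* agents have range $|x-x'|/2+\eta$, and $2\mu$ *short* agents have range $|x-x'|/2-\eta$. We also place guards of allowance zero at $o_\omega\pm\eta$. For small rational $\eta>0$, no wire senses the beacon or $I$, and $x,x'$ are the only targets sensed by the long agents but not by the short ones.

Let $S_\omega$ be the sum of all displacements in the wire. Let $\psi_\omega$ be the sum of the long agents' displacements divided by $o_\omega-x'$. Since $o_\omega-x=-(o_\omega-x')$, we have, up to fixed linear combinations of the sums $S_{\omega'}$,

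$$\hat F=\theta_\omega-\psi_\omega\ \text{ at the tap of }\omega,\qquad\hat F=\sum_{\omega\text{ in row }\rho}\psi_\omega\ \text{ at the junction of row }\rho.\tag{26}$$

At $o_\omega\pm\eta$, the value of $\hat F$ is $\mp S_\omega/\eta$ plus a combination of the other $S_{\omega'}$, whose coefficients stay bounded as $\eta\to0$. Fix $\eta$ so that the absolute values of those coefficients sum to at most $1/(2\eta)$.

*Step 4: Proof of (R2).* Suppose $J=c$. By (16), $\hat F\le O(t^2)$ at every guard of allowance zero. At any time $t$, apply this at $o_\omega\pm\eta$ for a wire with the largest $|S_\omega|$. It follows that all $S_\omega=O(t^2)$. Adding (26) over the taps and the junction of a row shows that the row holds within the tolerances of (6). Since $\pi$ has positive entries, (25) gives $W_k\le\epsilon g_k(y)+O(t^2)$. The tank conditions then yield $\int_0^tg_k\ge-O(t^3)$.

*Step 5: Proof of (R1).* Take an exact solution, and move the core so that $W_k=\epsilon g_k(y)+d\,t^2$. This respects the speed limit for small $T$. By (16), $F_x\ge\epsilon g_k(y)$ at tank $k$, so the tank conditions hold. The left side of each row is at most $\beta_\rho T+K't^2$, where $K'$ depends only on the core.

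In wire $\omega$, put $z=(o_\omega-x')\theta_\omega/(2\mu)$. Give the first $\mu$ long agents displacement $z-t/2$, the short agents displacement $-z$, and the remaining long agents displacement $z+t/2$. Choose $\mu\ge32D^2K'$ so large that every such $z$ is $\frac14$-Lipschitz. The agents then respect the speed limit and, numbered in the order just listed, satisfy (2).

We have $S_\omega=0$ and $\psi_\omega=\theta_\omega$. Hence $F\le\hat F=0$ at all guards other than junctions. At a junction, $\hat F$ equals the left side of the row, and at least $2\mu$ long agents have $|h_{xj}|\ge t/(4D)$. By (16),

$$F\le\beta_\rho T+K't^2-\frac{\mu t^2}{32D^2}\le\beta_\rho T .$$

Thus $J=c$. All choices above are explicit, and $\mu$ is bounded in terms of the size and coefficients of $\Sigma$. $\blacksquare$

## V. Undecidability of the Optimal Control Problem

We use two classical facts. First, counter machines compute every partial computable function [16]. In particular, there is a fixed machine for which the set of inputs admitting an infinite run is $\Pi_1^0$-complete, that is, equivalent to the complement of the halting problem under computable many-one reductions. Second, there are disjoint computably enumerable sets $\mathcal E_0,\mathcal E_1\subset\mathbb N$ such that no computable set contains $\mathcal E_1$ and avoids $\mathcal E_0$ (Kleene; see [17]).

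**Theorem 1**: There are constants $N_0,M_0$ such that, for each of Classes I and Q, the following problem is $\Pi_1^0$-complete and hence undecidable: given an instance of **P1** with $N\le N_0$ and $M\le M_0$, and a rational number $c$, decide whether $J^*\le c$.

**Proof**. By Proposition 1, the inequality $J^*>c$ can be confirmed in finite time whenever it is true. The problem therefore belongs to $\Pi_1^0$.

For hardness, take the fixed machine above and an input $\iota$. Form the system of Proposition 2, and realize it by Proposition 3 or 4. Choose a rational $T\le T_0$ small enough for Proposition 2$(ii)$ with the resulting $C$. If there is an infinite run, then $J^*=c$ by Proposition 2$(i)$ and (R1). Conversely, if $J^*\le c$, an optimal trajectory gives a $C$-solution by (R2), and hence an infinite run. By Proposition 2$(iii)$, the numbers of agents and targets are bounded independently of $\iota$. $\blacksquare$

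Proposition 1 shows that the optimal cost can always be approximated. The next result shows that the optimal motion cannot.

**Theorem 2**: Each of Classes I and Q contains an instance with the following property. For every optimal trajectory and every $t\in(0,T]$, the restriction of the trajectory to $[0,t]$ is not computable, and some agent reverses direction infinitely often in $[0,t]$.

**Proof**. Consider a counter machine that works in stages. At stage $n$, it chooses a bit $b_n$ by passing through one of two distinguished states, and stores this bit. It then enumerates $\mathcal E_0$ and $\mathcal E_1$ for $n$ steps, and stops if some $i\le n$ has appeared in $\mathcal E_{1-b_i}$. A run is infinite exactly when $\{i:b_i=1\}$ contains $\mathcal E_1$ and avoids $\mathcal E_0$. Thus infinite runs exist, but none has a computable state sequence.

Build the instance for this machine as in Theorem 1. Then $J^*=c$, so every optimal trajectory gives a $C$-solution. Both claims follow from Proposition 2$(ii)$. $\blacksquare$

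For these instances, no finite list of switching points and dwelling times is optimal. Moreover, no algorithm can produce trajectories that converge uniformly to an optimal one with computable error bounds. The last result rules out a much wider family of parameterizations.

**Corollary 1**: For either class, no algorithm converts every instance of **P1** into a finite-dimensional minimization problem with the same infimum whose objective and constraints are semialgebraic with algebraic coefficients.

**Proof**. Tarski's procedure would compare that infimum with $c$, contradicting Theorem 1. $\blacksquare$

## VI. Conclusion

With overlapping sensing regions, finite-horizon persistent monitoring of stationary targets on a line admits no general exact algorithm, and its optimal trajectories need not be computable. This holds for identical agents with algebraic data, and for rational data when ranges may differ and initial positions may coincide. Some hypothesis, such as the target separation of [3], is therefore necessary for an exact parametric reduction of the kind in Corollary 1.

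The results do not preclude finding trajectories of nearly optimal cost. Our instances use many agents, exactly tuned data, and a horizon that is short compared with the sensing ranges. We have not settled the cases of a single agent, of generic data, or of identical agents with rational data.
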